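# Direction-Aware Pooling and the Minimax Regret of a Gang of Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommender systems often serve users who are linked by a known graph. In the gang-of-bandits model, each user is a $d$-dimensional linear contextual bandit, and the user parameters have bounded Laplacian energy. The model dates from 2013, but to our knowledge its minimax regret has not been determined. One obstacle is that pooling users creates bias, which scalar analyses amplify by a factor $\sqrt d$. We instead follow the bias direction by direction, using the bias routing and parallel sums of Han, Lin, Ding and Zhang (2026). The resulting polynomial-time algorithm, *Routed-ELIM*, amplifies the bias only logarithmically. With matching lower bounds, it determines the minimax regret on every graph up to logarithmic factors. The answer is a spectral partition cost when visit counts are known, and an effective-resistance covering cost when they are arbitrary. Both characterizations hold for unrestricted adaptive action sets and for oblivious sets of $K\ge d$ actions. A corollary closes the gap left by Do, Nguyen-Tang and Arora (2023) for heterogeneous multi-agent linear bandits.

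## 1 Introduction

A bandit system usually serves many users, and it often knows which of them are likely to have similar preferences. Sharing observations along these links can save much of the exploration that each user would need alone. Cesa-Bianchi et al. (2013) formalized this setting as a *gang of bandits*: each vertex of a graph carries a linear bandit, and the parameters vary little across edges.

Sharing has a price, because data from one user are biased for another. A scalar summary of this bias is costly. A learner who knows only that rewards are within $\epsilon$ of a linear model can lose about $\epsilon\sqrt d$ per round (Lattimore et al., 2020). The bias between two users has more structure, since it is itself a short parameter vector. Ordinary pooled regression does not exploit this, and it can turn small biases in well-covered directions into a large bias in another direction.

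Existing guarantees for the model are upper bounds, typically in terms of a log-determinant or an effective dimension (Cesa-Bianchi et al., 2013; Vaswani et al., 2017; Yang et al., 2020). We know of no matching graph-dependent lower bound. Even when all parameters lie within distance $\epsilon$ of each other, the bounds of Do et al. (2023) agree only for very small or very large $\epsilon$. We therefore ask:

> *For a given graph, how much regret can be saved by pooling its users, and can an efficient algorithm realize the whole saving?*

Our starting point is the treatment of biased offline data by Han et al. (2026). They bound bias in a matrix norm, follow it through the pooling map, and combine two precision matrices by their parallel sum. We apply these ideas to data that arrive online from other users. The contributions are as follows.

**Pooling without bias amplification:** We keep $O(\log d)$ pooled estimators, each weighted by a different parallel sum, and route each component of an action to the appropriate one. Parameter error of root-mean-square size $\epsilon$ then costs $\tilde O(\epsilon T)$. For $K$ oblivious actions, the estimation term keeps its $\sqrt{d\log K}$ dependence (Theorem 1).

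**Minimax regret with known traffic:** For every graph and every vector of visit counts, we give upper and lower bounds that match up to logarithms (Theorem 2).

**Minimax regret with arbitrary traffic:** When the environment chooses the users freely, as in the original model, the regret is determined by covering radii in effective resistance (Theorem 3).

**Heterogeneous agents:** We obtain the optimal group regret for every dissimilarity level $\epsilon$ (Corollary 1).

## 2 Problem Setup

There are $n$ users and a known graph with edge weights $\mu_{ij}\ge0$ and Laplacian $\mathcal L$. For a map $F$ from $[n]$ to a Euclidean space, its energy is
$$\mathcal E(F):=\sum_{i<j}\mu_{ij}\|F(i)-F(j)\|^2 .$$
We write $\|z\|_M^2=z^\top Mz$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Linear rewards).** User $i$ has an unknown parameter $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$, where $d\ge2$. In round $t\in[T]$, the learner sees a user $i_t$ and a finite nonempty subset $\mathcal A_t$ of the unit ball. It plays $x_t\in\mathcal A_t$ and earns $y_t=x_t^\top\theta_{i_t}+\eta_t$. The noise is drawn afresh from a centered $1$-sub-Gaussian law that may depend on $(t,i_t,x_t)$.

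A compact action set can be replaced by a $1/T$-net at a total cost of at most one. The regret is
$$R_T:=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta_{i_t}-x_t^\top\theta_{i_t}\Big).$$
To cover agents who act simultaneously, we allow a fixed grouping of the rounds into consecutive batches of size at most $B$. The users and action sets of a batch are shown at its start, and its rewards are returned at its end. Unless stated otherwise, $B=1$.

**Assumption 2 (Environment).** One of the following holds.

- **(O)** The sequence $(i_t,\mathcal A_t)$ is fixed in advance, and $|\mathcal A_t|\le K$ for some $K\ge2$. We set $\omega:=\min\{d,\log 2K\}$.
- **(A)** Users and action sets may depend on the past, and the number of actions is unrestricted. We set $K:=\infty$ and $\omega:=d$.

Throughout, $\kappa:=d\omega$ and $\Lambda:=\log(2dT)$.

**Definition 1 (Graph certificate).** For a known $\rho>0$, the parameters satisfy the graph certificate if $\mathcal E(\theta)\le\rho^2$.

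This is a directional certificate of the kind used by Han et al. (2026), with the semidefinite matrix $\mathcal L\otimes I_d$. Our algorithm learns the weakly constrained directions and treats the rest as bias. The split is specified by user features.

**Definition 2 (Valid features).** Given $u_1,\dots,u_n\in\mathbb R^D$, let $\Phi_t:=u_{i_t}^\top\otimes I_d$. For $\gamma\ge1$, the features are $(\gamma,\beta)$-valid if, almost surely,
$$\log\det\Big(I+\sum_tu_{i_t}u_{i_t}^\top\Big)\le\gamma,\qquad \min_{\vartheta\in\mathbb R^{Dd}}\Big\{\|\vartheta\|^2+\sum_t\|\theta_{i_t}-\Phi_t\vartheta\|^2\Big\}\le\beta^2 .$$

We build features from two graph quantities.

*Spectrum of a subset.* Suppose user $i$ is served $T_i$ times. Let $S$ be a nonempty set of users with $T_i\ge1$, and call $T(S):=\sum_{i\in S}T_i$ its traffic. Equip $\mathbb R^S$ with the norm $\|f\|_S^2=\sum_{i\in S}T_if(i)^2$. The least energy of an extension of $f$ to $[n]$ is a quadratic form in $f$. Denote its eigenvalues with respect to $\|\cdot\|_S$ by $0=\lambda_1(S)\le\lambda_2(S)\le\cdots$, and set $\lambda_m(S)=\infty$ for $m>|S|$.

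*Resistance radii.* On a connected graph, the effective resistance between $i$ and $j$ is $\|\mathcal L^{+/2}(e_i-e_j)\|^2$, where $\mathcal L^{+/2}$ is the square root of the pseudoinverse. Pick any user $v_1$. Let $v_{m+1}$ be a user farthest in resistance from $\{v_1,\dots,v_m\}$, and let $r_m$ be that distance, with $r_n=0$. Then $r_m$ is within a factor two of the best covering radius with $m$ centers (Gonzalez, 1985).

**Proposition 1 (Features from the certificate).** Assume the graph certificate.

(a) Suppose only users in $S$ arrive, with known counts $T_i$. For each $m\le|S|$ there are valid features with $\gamma=m\log(2+T(S))$ and $\beta^2=1+\rho^2/\lambda_{m+1}(S)$.

(b) Suppose the graph is connected. For each $m\le n$ and $q>0$ there are features that are valid for every arrival sequence, with $\gamma=m\log(2+T)+qTr_m$ and $\beta^2=m+\rho^2/q$.

## 3 Routed-ELIM

The algorithm has layers $\ell=0,\dots,L$, and each layer has scales $j=0,\dots,J$. Set
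$$J:=\lceil\log_2d\rceil,\quad L:=\max\Big\{0,\Big\lfloor\tfrac12\log_2\tfrac{T}{\kappa\gamma}\Big\rfloor\Big\},\quad p_\ell:=2^{\ell-L},\quad \alpha:=\frac1{B+\omega2^{L+1}} .$$
Round $t$ descends through the layers with shrinking sets $\mathcal A_{t,\ell}$ and stops at a random layer $\ell_t$. We describe one layer and suppress its index. The notation $s\prec t$ means that round $s$ reached this layer and belongs to an earlier batch than $t$.

**Routing maps.** For a distribution $\pi_t$ on $\mathcal A_{t,\ell}$ with $\Sigma_t:=\mathbb E_{\pi_t}xx^\top$, define
$$P_{t,0}:=I,\qquad P_{t,j}:=(I+2^j\Sigma_t)^{-1}\ \ (j\ge1),\qquad Q_{t,j}:=2^j\Sigma_tP_{t,j}.$$
For $j\ge1$, the matrix $Q_{t,j}=I-P_{t,j}$ is the parallel sum of $2^j\Sigma_t$ and $I$. We split the identity into the pieces
$$D_{t,j}:=P_{t,j}-P_{t,j+1}\ \ (j<J),\qquad D_{t,J}:=P_{t,J}.$$

**Pooled estimators.** With weights $w_s$ specified below, let
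$$W_{t,j}:=I+\sum_{s\prec t}w_s\Phi_s^\top Q_{s,j}\Phi_s,\qquad Y_{s,j}:=\frac{\mathbf 1\{\ell_s=\ell\}}{p_\ell}\,2^jP_{s,j}x_sy_s,$$
$$\hat\vartheta_{t,j}:=W_{t,j}^{-1}\sum_{s\prec t}w_s\Phi_s^\top Y_{s,j},\qquad \hat\theta_t:=\sum_{j=0}^JD_{t,j}\Phi_t\hat\vartheta_{t,j}.\tag{1}$$

**Design and weight.** By the theorem of Kiefer and Wolfowitz (1960), some distribution $\pi_t^G$ on $\mathcal A_{t,\ell}$ satisfies
$$(x^\top z)^2\le d\,\mathbb E_{x'\sim\pi_t^G}(x'^\top z)^2\qquad\text{for all }x\in\mathcal A_{t,\ell},\ z\in\mathbb R^d.$$
Put $H_{t,j}:=\Phi_tW_{t,j}^{-1}\Phi_t^\top$. We take $\pi_t=\frac12\pi_t^G+\frac12\nu$, where the distribution $\nu$ on $\mathcal A_{t,\ell}$ maximizes
$$g_t:=\sum_{j=0}^J\operatorname{tr}(H_{t,j}Q_{t,j}).\tag{2}$$
Finally, $w_t:=\min\{1,\alpha/g_t\}$.

The parallel sum is operator concave, so both designs solve convex programs over the simplex. The analysis needs their optimality conditions only up to constant factors. The running time is thus polynomial in $D$, $d$, $T$ and the number of listed actions.

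> **Algorithm 1: Routed-ELIM**
>
> **Input:** user features, $\gamma$, $\omega$, $T$, $B$.
>
> In each round $t$, set $\mathcal A_{t,0}\leftarrow\mathcal A_t$. For $\ell=0,\dots,L$:
>
> 1. Compute $\pi_t$, $w_t$ and $\hat\theta_t$ for layer $\ell$ from (1) and (2).
> 2. With probability $p_\ell$, play $x_t\sim\pi_t$, set $\ell_t\leftarrow\ell$, and end the round.
> 3. Otherwise, let $\mathcal A_{t,\ell+1}$ consist of the actions $x\in\mathcal A_{t,\ell}$ whose score $x^\top\hat\theta_t$ is within $2^{1-\ell}$ of the largest score in $\mathcal A_{t,\ell}$.

**Remark 1.** Two properties drive the analysis. Since $Q_{t,j}\preceq I$, a round with parameter error $\delta$ adds at most $\|\delta\|^2$ to the regression loss at any scale. Since $D_{t,j}$ mainly selects directions in which $\Sigma_t$ has size about $2^{-j}$, the loss at scale $j$ controls that component of *every* active action with a constant factor.

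## 4 Main Results

We begin with the guarantee for arbitrary features. The algorithm does not need to know $\beta$.

**Theorem 1 (Regret of Routed-ELIM).** Under Assumptions 1 and 2, with $(\gamma,\beta)$-valid features and batches of size at most $B$,
$$\mathbb E R_T\le C\Lambda^4\Big(\sqrt{\kappa\gamma T}+\beta\sqrt T+(B-1)d\gamma\Big).$$

The bias term $\beta\sqrt T$ carries no power of $d$. The proof is in Appendix C. To obtain the optimal rate on a graph, we divide the users into groups and choose a spectral cutoff for each group.

**Definition 3 (Spectral partition cost).** Let
$$U(S):=\min\bigg\{T(S),\ \min_{m\ge1}\bigg(\sqrt{\kappa\, m\,T(S)}+\rho\sqrt{\frac{T(S)}{\lambda_{m+1}(S)}}\bigg)\bigg\},\qquad \Psi:=\min_{\mathcal P}\sum_{S\in\mathcal P}U(S),$$
where $\mathcal P$ ranges over partitions of $\{i:T_i\ge1\}$.

Let $R^\star$ be the minimax expected regret under Assumptions 1 and 2 and the graph certificate, when the counts $(T_i)$ are known and the order of arrivals is not.

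**Theorem 2 (Minimax regret with known traffic).** If $K\ge d$, then for every graph, every $(T_i)$ and every $\rho>0$,
$$c\Lambda^{-2}\,\Psi\le R^\star\le C\Lambda^5\,\Psi .$$
The lower bound holds for each fixed order of arrivals, with Gaussian noise. A polynomial-time algorithm has expected regret at most $C\Lambda^7R^\star$.

**Remark 2.** The partition cannot be omitted. If a heavily used, tightly linked community coexists with many rarely seen isolated users, a single cutoff charges the dimensions of the isolated users to all $T$ rounds.

The next result treats simultaneous agents whose parameters are close to each other.

**Corollary 1 (Heterogeneous agents).** Let $n$ agents act simultaneously for $N$ steps and share their observations after each step. In place of the graph certificate, assume $\|\theta_i-\theta_j\|\le\epsilon$ for all $i,j$, with $\epsilon$ known. If $K\ge d$ and $N\ge\max\{\kappa,dn/\omega\}$, the minimax group regret is
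$$\tilde\Theta\Big(\sqrt{\kappa nN}+\min\{\epsilon nN,\ n\sqrt{\kappa N}\}\Big).$$

For unrestricted action sets and $N\ge\max\{d^2,n\}$, the rate is $d\sqrt{nN}+\min\{\epsilon nN,dn\sqrt N\}$. This covers the intermediate range of $\epsilon$ left open by Do et al. (2023). We do not optimize communication.

## 5 Arbitrary Traffic

When visit counts are unavailable, the environment can concentrate on the users who are hardest to predict from each other. Effective resistance measures this difficulty. Let $R^\star_{\rm arb}$ be the minimax expected regret when only the total $T$ is known, and define
$$\Psi_{\rm arb}:=\min\Big\{T,\ \min_{1\le m\le n}\Big(\sqrt{\kappa mT}+\rho^{1/2}(\kappa r_m)^{1/4}T^{3/4}\Big)\Big\}.$$

**Theorem 3 (Minimax regret with arbitrary traffic).** If $K\ge d$, then for every connected graph, every $T$ and every $\rho>0$,
$$c\Lambda^{-1}\,\Psi_{\rm arb}\le R^\star_{\rm arb}\le C\Lambda^5\,\Psi_{\rm arb}.$$
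The upper bound is attained in polynomial time.

**Remark 3.** The upper bounds in terms of $\Psi$ and $\Psi_{\rm arb}$ also hold for $K<d$, but we do not claim that they are tight there. The $\log K$ rates require obliviousness. Already for one user, Jin (2026) proves regret $\Omega(d^{3/4}\sqrt T)$ with $d$ adaptively chosen actions and $T\ge d^2$.

## 6 Examples

**Path.** Take a path with $\rho^2=1/n$, arbitrary oblivious traffic, $K=d$, and $\kappa\le T\le\kappa n^3$. Here $r_m\asymp n/m$ for $m<n$. The table compares Theorem 3 with our evaluation of earlier general bounds, after tuning their regularization. It assumes $T\ge d^2$ and omits logarithms.

| Method | Regret bound |
|---|---|
| GOB.Lin-type optimism (Cesa-Bianchi et al., 2013) | $d^{1/3}T^{5/6}$ |
| SupKernelUCB (Valko et al., 2013) | $d^{1/4}T^{3/4}$ |
| SquareCB.Lin with a ridge oracle (Foster et al., 2020) | $d^{2/3}T^{2/3}$ |
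| Theorem 3, upper and lower bound | $d^{1/3}T^{2/3}$ |

**Expander.** On a bounded-degree expander with $T\ge\kappa n$, arbitrary traffic gives the rate
$$\sqrt{\kappa T}+\min\{\rho^{1/2}\kappa^{1/4}T^{3/4},\sqrt{\kappa nT}\}.$$
Equal traffic gives the smaller rate
$$\sqrt{\kappa T}+\min\{\rho T/\sqrt n,\sqrt{\kappa nT}\}.$$
For the second rate, the upper bound is $U([n])$. The lower bound is Lemma 7 applied to a constant map and to $F(i)=e_i$.

## 7 Related Work

The gang-of-bandits model is due to Cesa-Bianchi et al. (2013). Later work improved its scalability and its confidence bounds (Vaswani et al., 2017; Yang et al., 2020). Herbster et al. (2021) study a different model, with adversarial losses and a cut-based comparator. Spectral bandits place the graph on the arms (Valko et al., 2014), while multi-task representation learning assumes an unknown shared subspace (Hu et al., 2021).

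Our closest methodological source is Han et al. (2026), who consider one online problem and one biased offline sample. Our closest comparison in results is Do et al. (2023). Scalar misspecification analyses pay $\epsilon\sqrt d\,T$ (Lattimore et al., 2020; Foster et al., 2020; Takemura et al., 2021). For $\kappa=d^2$, our upper rates also appear to be within reach of generic tools: SquareCB.Lin for Theorem 3, and an exponential-time linear version of Exp4 (Auer et al., 2002) on a cover for Theorem 2 and Corollary 1. In that regime, our contribution consists of the lower bounds, the optimal partition and the efficient algorithm. For finite action sets, those tools lose a factor of order $\sqrt{d/\log K}$ in the estimation term.

Several ingredients are classical. Independent layers come from Auer (2002) and Chu et al. (2011), and exploration inversely proportional to the gap comes from Abe and Long (1999). Capping leverage by weights follows He et al. (2022). Parallel sums are due to Anderson and Duffin (1969), and resistance covers were used for graph prediction by Herbster (2008). The lower bounds combine the testing argument of Auer et al. (2002), ball growing (Awerbuch, 1985), and the localization of spectral embeddings of Lee et al. (2014).

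## 8 Conclusion

We determined the minimax regret of a gang of bandits on every graph, up to logarithmic factors, for known and for arbitrary traffic. Routing the bias through parallel sums makes these rates attainable in polynomial time. Sharp rates for $K<d$, the case of few adaptively chosen actions, and the cost of not knowing $\rho$ remain open.

## A Proof of Proposition 1

**Part (a).** Let $\varphi_1,\varphi_2,\dots$ be $\|\cdot\|_S$-orthonormal eigenfunctions, and set
$$u_i:=\sqrt{T(S)}\,(\varphi_1(i),\dots,\varphi_m(i)).$$
Then $\sum_tu_{i_t}u_{i_t}^\top=T(S)I_m$, which gives the stated $\gamma$.

On $S$, expand $\theta_i=\sum_k\varphi_k(i)a_k$ with $a_k\in\mathbb R^d$. We have
$$\sum_k\|a_k\|^2\le T(S),\qquad \sum_k\lambda_k(S)\|a_k\|^2\le\mathcal E(\theta)\le\rho^2 .$$
The choice $\vartheta=(a_1,\dots,a_m)/\sqrt{T(S)}$ has norm at most one. Its residual is $\sum_{k>m}\|a_k\|^2\le\rho^2/\lambda_{m+1}(S)$.

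**Part (b).** Let $v_{k(i)}$ be a center nearest to $i$ among $v_1,\dots,v_m$, and set
$$u_i:=\big(e_{k(i)},\ \sqrt q\,\mathcal L^{+/2}(e_i-e_{v_{k(i)}})\big)\in\mathbb R^{m+n}.$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. The first block contributes at most $m\log(1+T)$ to the log-determinant. The second contributes at most $qTr_m$, by $\log\det(I+M)\le\operatorname{tr}M$.

Let $\Theta$ have rows $\theta_i^\top$. Form $\vartheta$ from $\theta_{v_1},\dots,\theta_{v_m}$ and the rows of $q^{-1/2}\mathcal L^{1/2}\Theta$. The graph is connected, so $\mathcal L^{1/2}\mathcal L^{+/2}$ fixes every vector $e_i-e_j$. Hence $\Phi_t\vartheta=\theta_{i_t}$, and $\|\vartheta\|^2\le m+\rho^2/q$. ∎

## B Technical Lemmas

Fix a layer $\ell$ and write $p=p_\ell$. In this appendix, sums over $t$ include only rounds that reach the layer.

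**Lemma 1 (Routing).** For every $x\in\mathcal A_{t,\ell}$, $z\in\mathbb R^d$ and $j$:

(a) $2^jP_{t,j}\Sigma_tP_{t,j}\preceq Q_{t,j}\preceq I$;

(b) $|x^\top D_{t,j}z|\le\sqrt2\,\|z\|_{Q_{t,j}}$;

(c) $2^j\|P_{t,j}x\|_{H_{t,j}}^2\le2g_t$ and $2^j\|D_{t,j}x\|^2_{H_{t,j}}\le4g_t$.

*Proof.* Drop the index $t$. The matrices $P_j,Q_j,D_j$ are functions of $\Sigma$, whose eigenvalues $\sigma$ lie in $[0,1]$. Part (a) follows eigenvalue by eigenvalue.

For (b), the eigenvalues of $D_0$ satisfy $(2\sigma/(1+2\sigma))^2\le\sigma$. For $1\le j<J$ and $a=2^j\sigma$, the eigenvalue of $D_j$ is
$$\frac a{(1+a)(1+2a)}\le\frac a{1+a}\le1 .$$
Thus $D_j^2\preceq Q_j$ for every $j<J$, and $\|x\|\le1$ gives the claim. For $j=J$, the component $\pi^G/2$ of the design and part (a) give
$$(x^\top P_Jz)^2\le2d\,z^\top P_J\Sigma P_Jz\le2d\,2^{-J}\|z\|_{Q_J}^2\le2\|z\|^2_{Q_J}.$$

For (c), put $\psi_j(x):=2^j\|P_jx\|^2_{H_j}$ and $\psi:=\sum_j\psi_j$. The derivative of $Q_j$ in a direction $E$ is $2^jP_jEP_j$. So the derivative of (2) with respect to $\nu(x)$ is $\psi(x)/2$. First-order optimality and part (a) yield
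$$\psi(x)\le\mathbb E_\nu\psi\le2\,\mathbb E_\pi\psi=2\sum_j\operatorname{tr}(H_j\,2^jP_j\Sigma P_j)\le2g .$$
This proves the first inequality, and also the second when $j=J$.

For $j<J$, we have $Q_{s,j+1}\preceq2Q_{s,j}$ in every round $s$. Hence $W_{j+1}\preceq2W_j$ and $H_j\preceq2H_{j+1}$. Therefore
$$2^j\|D_jx\|^2_{H_j}\le2\psi_j(x)+2\psi_{j+1}(x)\le4g .\qquad∎$$

We next record the effect of one batch at scale $j$. Let $W$ be the value of $W_{t,j}$ during the batch. Let $X$ stack the matrices $\sqrt{w_t}\,Q_{t,j}^{1/2}\Phi_t$ over its rounds. The batch changes $W$ to $W'=W+X^\top X$, and
$$\operatorname{tr}(XW^{-1}X^\top)=\sum_{t\in\text{batch}}w_t\operatorname{tr}(H_{t,j}Q_{t,j})\le B\alpha\le1 .\tag{3}$$

**Lemma 2 (Potential).** Almost surely, $\sum_tw_tg_t\le G:=2(J+1)d\gamma$. In particular, at most $G/\alpha$ rounds have $w_t<1$.

*Proof.* We have $\log(1+a)\ge a/2$ on $[0,1]$. So each batch raises $\log\det W$ by at least half the trace in (3). Since $w_tQ_{t,j}\preceq I$, the final matrix is at most $(I+\sum_tu_{i_t}u_{i_t}^\top)\otimes I_d$, and its log-determinant is at most $d\gamma$. Summing over $j$ proves the first claim. For the second, $w_t<1$ implies $w_tg_t=\alpha$. ∎

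Now split the estimator into a noiseless part and a noise part:
$$\bar\vartheta_{t,j}:=W_{t,j}^{-1}\sum_{s\prec t}w_s\Phi_s^\top Q_{s,j}\theta_{i_s},\qquad \xi_{s,j}:=Y_{s,j}-Q_{s,j}\theta_{i_s},\qquad M_{t,j}:=\sum_{s\prec t}w_s\Phi_s^\top\xi_{s,j}.$$
Because $\sum_jD_{t,j}=I$,
$$\max_{x\in\mathcal A_{t,\ell}}|x^\top(\hat\theta_t-\theta_{i_t})|\le b_t+\zeta_t,\tag{4}$$
where, with maxima over $\mathcal A_{t,\ell}$,
$$b_t:=\sum_j\max_x|x^\top D_{t,j}(\Phi_t\bar\vartheta_{t,j}-\theta_{i_t})|,\qquad \zeta_t:=\sum_j\max_x|x^\top D_{t,j}\Phi_tW_{t,j}^{-1}M_{t,j}| .$$

**Lemma 3 (Bias accumulation).** Almost surely, $\sum_{t:w_t=1}b_t\le2(J+1)\beta\sqrt T$.

*Proof.* Fix $j$. The vector $\bar\vartheta_{t,j}$ minimizes
$$\|\vartheta\|^2+\sum_{s\prec t}w_s\|\theta_{i_s}-\Phi_s\vartheta\|^2_{Q_{s,j}} .$$
Let $r$ stack the residuals $\sqrt{w_t}\,Q_{t,j}^{1/2}(\theta_{i_t}-\Phi_t\bar\vartheta_{t,j})$ of one batch. Adding that batch raises the minimum by
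$$\min_z\{\|z\|_W^2+\|r-Xz\|^2\}=r^\top(I+XW^{-1}X^\top)^{-1}r\ge\tfrac12\|r\|^2,$$
where the inequality uses (3). The minimum starts at zero. It ends at no more than $\beta^2$, because $w_sQ_{s,j}\preceq I$. Hence
$$\sum_tw_t\|\theta_{i_t}-\Phi_t\bar\vartheta_{t,j}\|^2_{Q_{t,j}}\le2\beta^2 .$$
Apply Lemma 1(b) and Cauchy–Schwarz over $t$, and then sum over $j$. ∎

**Lemma 4 (Noise accumulation).** $\mathbb E\sum_{t:w_t=1}\zeta_t^2\le104(J+1)^2\omega G/p$.

*Proof.* **Case 1: $\omega=d$.** This case allows an adaptive environment. Fix $j$ and a batch. Condition on the past, on the users and action sets of the batch, and on its stopping decisions at layers below $\ell$. Then $W$, $X$ and the current sum $M$ are determined.

The new vectors $\xi_{t,j}$ are independent and centered. Since $\mathbb E[y_t^2\mid x_t]\le2$, Lemma 1(a) gives
$$\mathbb E\,\xi_{t,j}\xi_{t,j}^\top\preceq\frac{2\cdot4^j}pP_{t,j}\Sigma_tP_{t,j}\preceq\frac{4d}pQ_{t,j}.$$
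By the Woodbury identity and (3),
$$\|M\|^2_{W'^{-1}}\le\|M\|_{W^{-1}}^2-\tfrac12\|XW^{-1}M\|^2 .$$
So the updated sum $M'$ satisfies
$$\mathbb E\|M'\|^2_{W'^{-1}}\le\|M\|^2_{W^{-1}}-\tfrac12\|XW^{-1}M\|^2+\frac{4d}p\sum_{t\in\text{batch}}w_t\operatorname{tr}(H_{t,j}Q_{t,j}).$$
Telescoping over batches, summing over $j$ and using Lemma 2, we obtain
$$\mathbb E\sum_t\sum_jw_t\|\Phi_tW_{t,j}^{-1}M_{t,j}\|^2_{Q_{t,j}}\le\frac{8dG}p .$$
By Lemma 1(b), the quantity in the lemma is at most $16(J+1)dG/p$.

**Case 2: (O) holds and $\omega=\log2K$.** For each round and layer, generate in advance an independent seed for the stopping coin, the sampled action and the reward noise. Each layer uses rewards only from rounds that stopped there, and its designs and weights do not use those rewards.

By induction on the layer, the seeds of the layers below $\ell$ determine which rounds reach layer $\ell$, together with all their active sets, designs and weights. Condition on these seeds. The vectors $\xi_{s,j}$ are then centered and independent across $s$.

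Fix $t$, $j$ and $x\in\mathcal A_{t,\ell}$. Put $h:=W_{t,j}^{-1}\Phi_t^\top D_{t,j}x$ and $\sigma^2:=4g_t/p$. Lemma 1(c) gives $2^j\|h\|^2_{W_{t,j}}\le4g_t$. If $g_t=0$, then $h=0$, so assume $g_t>0$. The corresponding noise term is
$$Z_x=\sum_{s\prec t}\big(a_sy_s-\mathbb E[a_sy_s]\big),\qquad a_s:=\frac{\mathbf 1\{\ell_s=\ell\}}p\,w_s2^j\,h^\top\Phi_s^\top P_{s,j}x_s .$$
By Lemma 1(a) and $w_s\le1$,
$$\sum_s\mathbb Ea_s^2\le\frac{2^j}p\|h\|^2_{W_{t,j}}\le\sigma^2 .$$
Next use $W_{t,j}\succeq W_{s,j}$, Lemma 1(c) at round $s$, and $w_s^2g_s\le\alpha\le p/(2\omega)$. These give
$$|a_s|\le\frac{w_s}p\sqrt{4g_t}\sqrt{2g_s}\le\frac\sigma{\sqrt\omega}.$$

If $|u|\le1$ and a reward $y$ has mean $\bar y\in[-1,1]$, then
$$\mathbb Ee^{uy}\le e^{u\bar y+u^2/2}\le1+u\bar y+3u^2 ,$$
because $e^a\le1+a+a^2$ for $a\le3/2$. Apply this conditionally on the coin and the action, with $u=\pm\sqrt\omega\,a_s/\sigma$. Averaging and multiplying over $s$ gives $\mathbb E\exp(\pm\sqrt\omega Z_x/\sigma)\le e^{3\omega}$.

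Thus $V:=\sqrt\omega\max_x|Z_x|/\sigma$ satisfies $\mathbb Ee^V\le2Ke^{3\omega}=e^{4\omega}$. It follows that $\mathbb P(V>4\omega+a)\le e^{-a}$, and so $\mathbb EV^2\le16\omega^2+8\omega+2\le26\omega^2$. Equivalently,
$$\mathbb E\max_xZ_x^2\le104\,\omega g_t/p .$$
Cauchy–Schwarz over $j$ and Lemma 2 finish the proof. ∎

## C Proof of Theorem 1

For a round that reaches layer $\ell$, let $e_{t,\ell}$ be the left side of (4), and define
$$\chi_{t,\ell}:=\min\{1,(e_{t,\ell}-2^{-\ell})_+\}.$$

**Lemma 5 (Stopping-layer regret).** The regret of round $t$ is at most $8\cdot2^{-\ell_t}+2\sum_{\ell<\ell_t}\chi_{t,\ell}$.

*Proof.* Consider an elimination at layer $\ell$, and let $x^\circ$ have the largest mean in $\mathcal A_{t,\ell}$. We claim that:

- some survivor has mean within $2\chi_{t,\ell}$ of that of $x^\circ$;
- every survivor has mean within $4\cdot2^{-\ell}+2\chi_{t,\ell}$ of that of $x^\circ$.

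Both claims are trivial if $\chi_{t,\ell}=1$, since means lie in $[-1,1]$. Otherwise, every score has error at most $2^{-\ell}+\chi_{t,\ell}$.

If $x^\circ$ is eliminated, the best-scoring action exceeds its score by more than $2^{1-\ell}$. This gives the first claim. Every survivor has a score at most $2^{1-\ell}$ below that of $x^\circ$, which gives the second.

Apply the first claim at layers $0,\dots,\ell_t-2$ and the second at layer $\ell_t-1$. If $\ell_t=0$, the regret is at most $2$. ∎

*Proof of Theorem 1.* For $\delta>0$ we have $(\zeta-\delta)_+\le\zeta^2/(4\delta)$. Together with (4), this gives
$$\chi_{t,\ell}\le\mathbf 1\{w_t<1\}+\mathbf 1\{w_t=1\}\big(b_t+2^{\ell-2}\zeta_t^2\big).$$
Also $\mathbb P(\ell_t=\ell)\le p_\ell$ and $p_\ell2^{-\ell}=2^{-L}$. Lemmas 2–5 therefore yield
$$\mathbb ER_T\le8(L+1)T2^{-L}+2L\Big[\frac G\alpha+2(J+1)\beta\sqrt T+26(J+1)^2\omega G\,2^L\Big].$$
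The definition of $L$ gives $2^{-L}\le2\sqrt{\kappa\gamma/T}$, which settles the case $L=0$. If $L\ge1$, then also $2^L\le\sqrt{T/(\kappa\gamma)}$ and $d\gamma\le\sqrt{\kappa\gamma T}$. Substitute $G=2(J+1)d\gamma$ and $1/\alpha=B+\omega2^{L+1}$, and use $L+1,J+1\le C\Lambda$. ∎

## D Lemmas for the Lower Bounds

Assume $K\ge d$, and set
$$k:=\min\{\lfloor d/2\rfloor,\lfloor\log K/\log d\rfloor\}\ge1,\qquad b:=\lfloor d/k\rfloor\ge2 .$$
Then $c\kappa/\Lambda\le kd\le2\kappa$. Take $k$ disjoint blocks of $b$ coordinates. Let $\mathcal X$ consist of the vectors that have one entry $k^{-1/2}$ in each block and zeros elsewhere. These are unit vectors, and $|\mathcal X|=b^k\le K$. All noise below is standard Gaussian.

**Lemma 6 (One hard problem).** Let $x^\star$ be uniform on $\mathcal X$, and let the parameter be $\varepsilon x^\star$. If $\varepsilon^2N\le kd/8$, then every learner that plays $N$ rounds from $\mathcal X$ has expected regret at least $\varepsilon N/4$.

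*Proof.* Each block in which the action disagrees with $x^\star$ costs $\varepsilon/k$. Fix one block and condition on $x^\star$ outside it. Let $\mathbb P_a$ be the law of the history when $x^\star$ selects coordinate $a$ in this block. Let $\mathbb P_0$ be the law when the parameter vanishes on the block.

If $N_a$ counts the rounds that select $a$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\varepsilon^2\mathbb E_0N_a/(2k^2)$. Pinsker's and Jensen's inequalities give
$$\frac1b\sum_a\frac{\mathbb E_aN_a}N\le\frac1b+\sqrt{\frac{\varepsilon^2N}{4k^2b}}\le\frac12+\frac14,$$
where we used $k^2b\ge kd/2$. So each block contributes at least $\varepsilon N/(4k)$. ∎

**Lemma 7 (From an embedding to a lower bound).** Fix any arrival sequence of length at most $T$, and a nonempty set $V$ of users with $T_i\ge1$. Let $F$ be a Euclidean embedding of $[n]$. Suppose that every subset of $V$ with $F$-diameter at most $1/2$ has traffic at most $N$. Then, for every learner, some oblivious instance satisfying the graph certificate has
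$$\mathbb ER_T\ge\frac c\Lambda\,T(V)\min\Big\{1,\ \frac\rho{\sqrt{\mathcal E(F)}},\ \sqrt{\frac\kappa N}\Big\},$$
where $\rho/0=\infty$.

*Proof.* All distances are measured through $F$. Put $j_0:=\lfloor\log_2T\rfloor+1$ and $\delta:=1/(4j_0)$.

*Separated clusters.* Pick a remaining user of $V$, and let $V_j$ consist of the remaining users of $V$ within distance $j\delta$ of it. Some $j<j_0$ satisfies $T(V_{j+1})\le2T(V_j)$, since otherwise $T(V_{j_0})>2^{j_0}>T$. Declare $V_j$ a cluster, delete $V_{j+1}$, and repeat until no user remains.

The clusters carry at least half the traffic of $V$. They are more than $\delta$ apart. Each has diameter at most $1/2$, and hence traffic at most $N$.

*Parameters.* For each cluster $\mathcal C$, draw $x^\star_{\mathcal C}$ independently and uniformly from $\mathcal X$. Set
$$\theta_i:=\varepsilon\sum_{\mathcal C}h_{\mathcal C}(i)\,x^\star_{\mathcal C},\qquad h_{\mathcal C}(i):=\Big(1-\frac{2\operatorname{dist}(i,\mathcal C)}\delta\Big)_+,$$
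$$\varepsilon:=\min\Big\{1,\ \frac{\delta\rho}{2\sqrt{\mathcal E(F)}},\ \sqrt{\frac{kd}{8N}}\Big\}.$$
The functions $h_{\mathcal C}$ are $(2/\delta)$-Lipschitz and have disjoint supports, so $\|\theta_i\|\le1$. If $h_{\mathcal C}(i)>0$ and $h_{\mathcal C'}(i')>0$ for different clusters, the triangle inequality gives
$$h_{\mathcal C}(i)+h_{\mathcal C'}(i')\le\frac2\delta\|F(i)-F(i')\|.$$
In all cases, therefore, $\|\theta_i-\theta_{i'}\|\le(2\varepsilon/\delta)\|F(i)-F(i')\|$. Thus $\mathcal E(\theta)\le\rho^2$.

*Regret.* Offer $\mathcal X$ to users in clusters and $\{0\}$ to all others. For a fixed cluster $\mathcal C$, the rounds outside it can be simulated without knowing $x^\star_{\mathcal C}$. Lemma 6 gives expected regret at least $\varepsilon T(\mathcal C)/4$ on that cluster. The total is at least $\varepsilon T(V)/8$, and some realization of the parameters attains this average. ∎

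The last lemma links the spectral upper bound to this construction. Eigenfunctions may concentrate on users with little traffic. We therefore accumulate them while removing users whose embedding has become large.

**Lemma 8 (Spectral peeling).** Let $S$ be a nonempty set of users with $T_i\ge1$, and let $m\ge1$. One can compute in polynomial time a subset $S^{(m)}\subseteq S$ with $T(S^{(m)})\ge T(S)/2$ and the following property. If $\lambda_m(S^{(m)})<\infty$, then there are an embedding $F$ and a set $V\subseteq S$ such that:

- $T(V)\ge T(S)/2$;
- $\mathcal E(F)\le\lambda_m(S^{(m)})\,T(S)$;
- every subset of $V$ with $F$-diameter at most $1/2$ has traffic at most $4T(S)/m$.

*Proof.* Start with $S_1=S$ and the empty embedding $F^0$. Perform step $h$ as long as $T(S_h)\ge T(S)/2$.

If $|S_h|<m$, return $S^{(m)}=S_h$. Then $\lambda_m(S^{(m)})=\infty$, and there is nothing to prove.

Otherwise, let $\varphi^h:[n]\to\mathbb R^m$ collect the first $m$ orthonormal eigenfunctions of $S_h$, extended with least energy. Append them to the embedding:
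$$F^h:=(F^{h-1},\sqrt{\tau_h}\,\varphi^h),$$
where $\tau_h$ is the largest number for which $\|F^h(i)\|\le1$ on $S_h$. Obtain $S_{h+1}$ by removing the users with $\|F^h(i)\|=1$. At least one user is removed, so the process ends within $|S|$ steps.

Let $F$ be the final embedding and $V$ the set of removed users, so that $T(V)>T(S)/2$. Among the sets $S_h$ at which a step was performed, let $S^{(m)}$ maximize $\lambda_m(S_h)$.

By orthonormality,
$$m\sum_h\tau_h=\sum_{i\in S}T_i\sum_{h:\,i\in S_h}\tau_h\|\varphi^h(i)\|^2\le T(S).\tag{5}$$
Consequently, $\mathcal E(F)\le\sum_h\tau_h\,m\lambda_m(S_h)\le\lambda_m(S^{(m)})T(S)$.

Now let $\mathcal C\subseteq V$ have diameter at most $1/2$. Let $v$ be an earliest removed member of $\mathcal C$, removed at step $h$. Then $\mathcal C\subseteq S_h$ and $\|F^h(v)\|=1$. Since $F^h$ is a coordinate projection of $F$, the function
$$f(i):=\langle F^h(i),F^h(v)\rangle=\sum_{h'\le h}\tau_{h'}\langle\varphi^{h'}(i),\varphi^{h'}(v)\rangle$$
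is at least $1/2$ on $\mathcal C$. Use the triangle inequality, orthonormality on each $S_{h'}\supseteq S_h$, Cauchy–Schwarz and (5), in this order:
$$\tfrac12\sqrt{T(\mathcal C)}\le\|f\|_{S_h}\le\sum_{h'\le h}\tau_{h'}\|\varphi^{h'}(v)\|\le\Big(\sum_{h'}\tau_{h'}\Big)^{1/2}\|F^h(v)\|\le\sqrt{\frac{T(S)}m}.\qquad∎$$

## E Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* **Upper bound.** Fix a partition and treat each part $S$ separately. If $U(S)=T(S)$, play arbitrarily. Otherwise, run Routed-ELIM with the features of Proposition 1(a) and the minimizing $m$, which is at most $|S|$. Theorem 1 bounds the regret on that part by $C\Lambda^5U(S)$. Sum over the parts.

**Lower bound.** Fix a nonempty set $S$ of users with $T_i\ge1$. Let $m$ be the largest integer for which
$$\kappa m\,\lambda_m(S^{(m)})\le\rho^2 .$$
It exists because $\lambda_1=0$ and $\lambda_m(S^{(m)})=\infty$ for $m>|S|$. Lemmas 7 and 8 give
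$$R^\star\ge\frac c\Lambda\min\{T(S),\sqrt{\kappa mT(S)}\}.$$
By maximality of $m$, the set $S':=S^{(m+1)}$ satisfies $\rho^2/\lambda_{m+1}(S')\le\kappa(m+1)$. Hence
$$U(S')\le\min\{T(S),3\sqrt{\kappa mT(S)}\}\le C\Lambda R^\star .$$

The set $S'$ carries at least half the traffic of $S$. Start from all users with $T_i\ge1$, and repeatedly replace $S$ by $S\setminus S'$. This produces a partition with at most $1+\log_2T$ parts and total cost at most $C\Lambda^2R^\star$. In particular, $\Psi\le C\Lambda^2R^\star$. Lemma 7 allows any arrival order, so the argument applies to each fixed order.

This partition is computed in polynomial time. Using it in the upper bound gives regret at most $C\Lambda^7R^\star$. ∎

*Proof of Corollary 1.* Pool all agents, with $u_i=1$, $T=nN$ and $B=n$. The choice $\vartheta=\theta_1$ shows that $\gamma=\log(2+T)$ and $\beta^2=1+\epsilon^2T$ are valid. Theorem 1 gives regret
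$$\tilde O\big(\sqrt{\kappa nN}+\epsilon nN+dn\big).$$
The last term is at most the first because $N\ge dn/\omega$. Running a separate copy for each agent gives $\tilde O(n\sqrt{\kappa N})$. Use whichever of the two bounds is smaller.

For the lower bound, apply Lemma 6 in two ways. A common parameter with $\varepsilon^2=kd/(8nN)$ gives the first term. Independent parameters with $\varepsilon=\min\{\epsilon/2,\sqrt{kd/(8N)}\}$ give the second. In both cases $\varepsilon\le1$, since $kd\le2\kappa\le2N$. ∎

## F Proof of Theorem 3

**Upper bound.** Arbitrary play has regret at most $2T$. For any $m$, apply Theorem 1 and Proposition 1(b) with $q=\rho/\sqrt{\kappa Tr_m}$, or with $q=\rho^2$ if $r_m=0$. Then
$$\kappa\gamma+\beta^2\le C\big(\Lambda\kappa m+\rho\sqrt{\kappa Tr_m}\big),$$
which gives the stated bound.

**Lower bound.** Let $m^\star$ be the least $m\ge1$ with $\rho^2Tr_m\le\kappa m^2$. It exists because $r_n=0$, and
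$$\Psi_{\rm arb}\le2\min\{T,\sqrt{\kappa m^\star T}\}.$$
If $\min\{m^\star,T\}=1$, serve a single user and apply Lemma 7 with a constant map $F$.

Otherwise, put $m:=\min\{m^\star,T\}-1\ge1$, so that $\rho^2Tr_m>\kappa m^2$. The users in $V:=\{v_1,\dots,v_{m+1}\}$ are pairwise at resistance at least $r_m$. Serve each of them $N:=\lfloor T/(m+1)\rfloor$ times, and offer $\{0\}$ in the remaining rounds. Then $T(V)\ge T/2$.

Let $\Pi$ be the orthogonal projection onto the span of the $m$ vectors $\mathcal L^{+/2}(e_{v_j}-e_{v_1})$, $2\le j\le m+1$. Define
$$F(i):=r_m^{-1/2}\,\Pi\mathcal L^{+/2}e_i .$$
Distinct users of $V$ are at $F$-distance at least one, and
$$\mathcal E(F)=\frac{\operatorname{tr}(\Pi\mathcal L^{+/2}\mathcal L\mathcal L^{+/2})}{r_m}\le\frac m{r_m}<\frac{\rho^2T}{\kappa m}.$$
Lemma 7 now gives
$$R^\star_{\rm arb}\ge\frac c\Lambda\min\{T,\sqrt{\kappa mT}\}.$$
Since $m\ge\min\{m^\star,T\}/2$ and $\kappa\ge1$, the right side is at least a constant multiple of $\Lambda^{-1}\Psi_{\rm arb}$. ∎
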